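# Which Specifications Make Counterfactual Scenarios Harder than Planning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual scenario is a cheapest change to the initial state, goal or action preconditions of a planning problem after which some plan, or every plan, satisfies an LTLf formula ψ. Gigante, Leofante and Micheli introduced the six resulting problems and asked how their cost compares with that of planning. We classify all six for every fixed ψ, taking plans to be loop-free as they do, with a binary budget and plausibility constraints in the input. The existential problems are in PSPACE or NEXP-complete. The universal problems for initial states and goals are in PSPACE or coNEXP-complete. The universal problem for preconditions is in PSPACE, NEXP-complete or NEXP$^{\mathrm{NP}}$-complete. The case to which ψ belongs can be computed in polynomial space.

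For this last problem, the PSPACE case consists of the formulae expressible with *tomorrow* as the only temporal operator. For every other formula, approximating the optimal cost within $2^{n^{1-\varepsilon}}$ on inputs of size $n$ is NEXP-hard. Both facts also hold when plans may contain loops.

## 1 Introduction

A user who is unhappy with the plans of a model often wants to know what would have to change in the model. Gigante, Leofante and Micheli (2025), henceforth GLM, formalise this with *counterfactual scenarios*. The user states a requirement ψ in LTLf and receives a closest problem in which some plan, or every plan, meets it.

The practical appeal of the idea depends on whether such explanations can be found with the resources needed for planning, that is, in polynomial space (Bylander 1994). GLM give polynomial-space procedures for five of their six problems. They place the sixth, universal scenarios for preconditions, between PSPACE and NEXP$^{\mathrm{NP}}$.

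These bounds treat all requirements together. In applications, requirements tend to be short formulae from a small stock of patterns, and the model is the large object. A tool designer therefore needs to know *which* requirements can be supported.

**Contributions.** We answer this question for every formula and all six problems, with loop-free plans, binary budgets and plausibility constraints in the input (Theorem 1). The answer depends on two properties of a formula, *boundedness* and *contractibility*, both PSPACE-complete to recognise.

Unless PSPACE = NEXP, all six problems are in PSPACE exactly when ψ can be written without *until*, *eventually* and *globally*. For every other formula, universal precondition scenarios are NEXP-hard even to approximate within an almost exponential factor. For that problem we also give a dichotomy when loops are allowed.

One consequence is that the restriction to loop-free plans, which GLM treat as harmless, affects complexity. Their polynomial-space procedures test LTLf satisfiability, and so range over plans with loops as well.

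**Related work.** Pozanco, Borrajo and Veloso (2026) survey counterfactual reasoning in planning. Sheng and Bercher (2026) study model repair under temporal constraints and obtain complexities from NP to PSPACE for fragments of their logic. We classify individual formulae under GLM's cost measure, where a repair can consist of exponentially many edits.

Simple paths with regular labels were studied by Mendelzon and Wood (1995) and classified by Bagan, Bonifati and Groz (2013), who also consider vertex-labelled graphs. Contractibility is a vertex-labelled form of their tractability condition. Lemmas 1(b), 4 and 5 adapt their arguments, and we give proofs because we need weights and succinct graphs. The first five problems are classified mainly by these means.

The sixth problem is a cut problem. Unlike resilience for regular path queries (Amarilli et al. 2024), it requires a path to survive, as in connectivity-preserving cuts (Duan and Xu 2013). Duan (2026) encodes minimum-label paths in weighted cuts of that kind, and Theorem 3 uses the same idea. Theorem 4 uses the switch of Fortune, Hopcroft and Wyllie (1980). The difficulty specific to our setting is that arcs cannot be made too expensive to cut. All exits of a state can be closed with one edit per action, while the budget is exponential.

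**Structure of the paper.** Section 2 gives examples and Section 3 background. Sections 4 and 5 define the problems and the classes of formulae. Section 6 proves the classification, and Sections 7 and 8 discuss it.

## 2 A motivating example

**Example 1.** A van drives from a depot through a junction to a shop. A two-way spur leads from the junction to a weighbridge, and $p$ holds at the weighbridge only. If loops are allowed, some plan satisfies $\Diamond p$, and one edit is needed before all plans satisfy $\Box\neg p$. If plans are loop-free, none satisfies $\Diamond p$, and all already satisfy $\Box\neg p$.

Thus removing a loop from a plan preserves the goal but may change the truth of ψ. A second difficulty has nothing to do with loops.

**Example 2.** The trip now has many legs, each offering several streets. Side roads lead from the streets through gates into a forbidden zone, and distant streets may share a gate. We must keep all plans out of the zone while leaving some route open. Which gates are worth closing depends on the whole route kept. In contrast, a requirement on the first three moves can be enforced by closing a few roads near the depot.

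Contractibility will rule out the first difficulty, and boundedness the second.

## 3 Preliminaries

A *planning problem* $P=\langle F,A,I,G\rangle$ has Boolean fluents $F$, actions $A$, an initial state $I$ and a goal formula $G$. An action $a$ has a precondition formula $\mathrm{pre}_a$ and effects that assign constants to fluents.

A *transition* is a pair $(s,a)$. It leads from the state $s$ to the result of applying the effects of $a$, and it is *enabled* if $s\models\mathrm{pre}_a$. A *plan* is a walk of enabled transitions from $I$ to a goal state, possibly through other goal states. Plans are **loop-free**, meaning that no state repeats, unless we call them **unrestricted**.

Fix an LTLf formula ψ (De Giacomo and Vardi 2013) whose atoms are fluents, and let Σ be the set of valuations of these atoms. Each state has a *label* in Σ, and the *trace* of a walk is its sequence of labels. The models of ψ form a regular language $L\subseteq\Sigma^+$. We write $\bar L=\Sigma^+\setminus L$.

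Two nonempty words are *equivalent* if exchanging them in any context preserves membership in $L$. A nonempty word $e$ is *idempotent* if $ee$ is equivalent to $e$. There are finitely many equivalence classes, so every nonempty word has an idempotent power. By Ramsey's theorem there is a constant $N$ such that every word of length $N$ has an idempotent factor. A *$c$-word* is a word ending with the letter $c$.

We use the following known results.

**Proposition 1** (Feige and Lovász 1992; Raz 1998). *Every language in NEXP has a two-prover one-round game, with a polynomial-time verifier, whose value is 1 on members and at most 1/2 on non-members. If a game with $\ell$-bit answers has value at most 1/2, its $t$-fold parallel repetition has value at most $2^{-\kappa t/\ell}$, for an absolute constant $\kappa>0$.*

A *succinct 3-CNF* Φ over $X_1,\dots,X_V$ with $J$ clauses is given by $V$ and $J$ in binary and a circuit mapping $j$ to the $j$-th clause.

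**Proposition 2.** *Satisfiability of succinct 3-CNFs is NEXP-complete (Papadimitriou and Yannakakis 1986). Given also $K\le V$, deciding whether some assignment to $X_1,\dots,X_K$ extends to no model of Φ is NEXP$^{\mathrm{NP}}$-complete.*

The second statement is the usual Cook–Levin construction one level higher. The first $K$ variables describe an accepting computation, its oracle answers and certificates for the positive answers. The formula is the tableau of an exponential-time nondeterministic search for an error in this description, including a certificate for a query answered negatively.

## 4 Counterfactual Scenarios for a Fixed Specification

We use GLM's three kinds of edits, each of cost one:

- $C_{init}$ flips a fluent in the initial state;
- $C_{goal}$ adds or removes one goal state;
- $C_{act}$ enables or disables one transition.

GLM exclude unrealistic changes through propositional *plausibility constraints*, which they incorporate into ψ. Since we fix ψ, we keep the constraints with the model. A changed initial state must satisfy $\phi_{init}$, an added goal state must satisfy $\phi_{goal}$, and $(s,a)$ can be newly enabled only if $s\models\phi_a$.

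**Definition 1.** A problem obtained from $P$ by plausible edits is an *∃-solution* if some plan satisfies ψ. It is a *∀-solution* if it has a plan and all its plans satisfy ψ. For $Q\in\{\exists,\forall\}$, the problem $\mathrm{CSEP}^\psi_Q(C)$ takes $P$, the plausibility constraints and a binary budget $K$. It asks whether at most $K$ edits of kind $C$ yield a $Q$-solution.

A counterfactual scenario is a solution of least cost.

## 5 Two Classes of Specifications

**Definition 2.** $L$ is **bounded** if, for some $k\ge1$, membership of words of length at least $k$ depends only on their first $k$ letters.

A bounded language is a finite union of single words and sets $w\Sigma^*$. So these are exactly the languages definable with Boolean connectives and *tomorrow*.

**Definition 3.** $L$ is **contractible** if
$$u\,e\,m\,f\,z\in L\ \Longrightarrow\ u\,e\,f\,z\in L$$
for every letter $c$, all $c$-words $u,e,m,f$ with $e$ and $f$ idempotent, and all $z\in\Sigma^*$.

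We apply both terms to formulae through their languages. If ψ is bounded, then ψ and ¬ψ are contractible, as one sees by replacing $e$ with $e^k$.

When either property fails, the failure has a simple witness.

**Lemma 1.**

*(a) If $L$ is unbounded, there are a letter $c$, $c$-words $u,x$ and nonempty words $z_+,z_-$ with $ux^*z_+\subseteq L$ and $ux^*z_-\subseteq\bar L$.*

*(b) If $B\in\{L,\bar L\}$ is not contractible, there are a letter $c$, $c$-words $u,x,m,y$ and a nonempty word $z$ with $ux^*my^*z\subseteq B$ and $u\{x,y\}^*z\cap B=\emptyset$.*

*Proof.* (a) Take $wv_+\in L$ and $wv_-\notin L$ with $|w|=N$. Write $w=w_1ew_2$ with $e$ idempotent, and put $u=w_1e$, $x=e$ and $z_\pm=ew_2v_\pm$.

(b) Take a violation $u_0emfz_0\in B$, $u_0efz_0\notin B$, choosing one with $e=f$ if possible. Put $u=u_0e$, $x=e$, $y=f$ and $z=fz_0$. The inclusion follows from idempotence.

Every word of $u\{x,y\}^*z$ is equivalent to some $u_0(ef)^jz_0$ with $j\ge1$. If $e=f$ or $j=1$, this word is outside $B$. Otherwise it equals $(u_0e)\,f\,m'f\,z_0$ for the $c$-word $m'=(ef)^{j-2}e$. In this case no violation has equal idempotents, so membership in $B$ would give $u_0effz_0\in B$, a contradiction. ∎

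The witnesses can be lengthened freely. In (a) we may use $ux^j,\ x^j,\ x^jz_\pm$, and in (b) we may use $ux^j,\ x^j,\ x^jm,\ y^j,\ y^jz$.

## 6 The Hardness of Each Specification

**Theorem 1.** *For every fixed LTLf formula ψ and loop-free plans, the problems of Definition 1 have the complexities in Table 1. The PSPACE entries are PSPACE-complete whenever $L$ is infinite.*

| Problem | Condition | Complexity |
|---|---|---|
| ∃, any of the three kinds of edits | ψ contractible | in PSPACE |
| | otherwise | NEXP-complete |
| ∀, $C_{init}$ or $C_{goal}$ | ¬ψ contractible | in PSPACE |
| | otherwise | coNEXP-complete |
| ∀, $C_{act}$ | ψ bounded | in PSPACE |
| | ψ unbounded, ¬ψ contractible | NEXP-complete |
| | ¬ψ not contractible | NEXP$^{\mathrm{NP}}$-complete |

*Table 1: The classification.*

**Theorem 2.** *For unrestricted plans, $\mathrm{CSEP}^\psi_\forall(C_{act})$ is in PSPACE if ψ is bounded, and NEXP-complete otherwise.*

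The lower bounds are Theorems 3 and 4, together with the remark after Lemma 2. The upper bounds are Theorems 5 and 6.

### From networks to planning problems

A *network* is a directed multigraph on bit strings of a given length, with a word on each arc, subject to these conditions:

- The source has no incoming arc and one outgoing arc.
- There are one or two targets, with no outgoing arcs.
- All arcs entering a vertex have words ending in the same letter.
- The arcs leaving a vertex occupy distinct *slots*, of which there are constantly many. The slot determines the word.
- For each slot, a circuit computes from a vertex whether the slot is occupied and, if so, the head of the arc.

A *run* is a walk from the source to a target. Its word is the concatenation of the words on its arcs.

**Lemma 2.** *Suppose the circuits have total size $S$, counting inputs and outputs, and the words have lengths between $4S+4$ and $O(S)$. In polynomial time one can build a planning problem of size $O(S\log S)$ such that:*

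1. *unrestricted plans correspond to runs, and loop-free plans to simple runs, with traces equal to words;*
2. *with $\phi_a=\mathrm{pre}_a$, the least cost of a ∀-solution under $C_{act}$ is the least number of arcs whose deletion leaves a run, and leaves only runs with words in $L$. For loop-free plans, only simple runs are considered.*

*Proof.* The fluents are the atoms of ψ, a register holding a vertex, scratch bits, a flag *idle*, and a control fluent for each step of each slot. From an idle state one can start the following deterministic program for any slot:

1. Copy the register to the scratch area, bit by bit.
2. Evaluate the circuit gate by gate, and block if the slot is unoccupied.
3. Copy the head of the arc to the register.
4. After some padding steps, clear the scratch area and become idle in one action.

Each step is implemented by constantly many actions with mutually exclusive preconditions. It also sets the atoms of ψ to the next letter of the slot's word, and the padding makes the lengths agree. The initial state is idle at the source and supplies the first letter of the source arc. The goal is to be idle at a target.

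Each reachable vertex has exactly one reachable idle state. An intermediate state determines the slot and step. It also determines the starting vertex, through the register or its completed copy. So the reachable state graph is the reachable part of the network, with each arc replaced by a private path and some dead ends added. No transition can be newly enabled, and disabling a transition on a private path amounts to deleting its arc. ∎

We always lengthen the words as Lemma 2 requires.

As a first application, let $L$ be infinite. Then it contains a word $w_1ew_2$ with $e$ idempotent. Take the configuration graph of a polynomial-space machine with a unique accepting configuration, and put $e$ on its arcs. Add a source arc carrying $w_1e$ and a target arc carrying $ew_2$. All plans then satisfy ψ, so all six problems are PSPACE-hard with $K=0$.

### Unbounded specifications

**Theorem 3.** *Let ψ be unbounded and $0<\varepsilon<1$. For both loop-free and unrestricted plans, it is NEXP-hard to distinguish instances of $\mathrm{CSEP}^\psi_\forall(C_{act})$ of size $n$ that have a solution of cost at most $K$ from those with no solution of cost at most $2^{n^{1-\varepsilon}}K$.*

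*Proof.* Take the game of Proposition 1 for an input of length $n_0$, repeated $t$ times. Number its random strings $r\in[R]$ and its pairs of answers $b=(b_1,b_2)\in[M]$. Let $q_1(r),q_2(r)$ be the questions. We build a network with targets $t_+$ and $t_-$.

- The *choice vertex* $(r,b)$ has an arc to $(r,b+1)$ if $b<M$. If the verifier accepts $b$ on $r$, it also has an arc to the start of corridor $(r,b)$.
- *Corridor* $(r,b)$ is a path through the vertices $(r,b,r',j)$, for $r'\in[R]$ and $j\in[M]$, in lexicographic order. Its last vertex has an arc to $(r+1,1)$, or to $t_+$ if $r=R$.
- For each $i\in\{1,2\}$ with $q_i(r')=q_i(r)$, the vertex $(r,b,r',j)$ has an arc to the *gate* $(i,r',b_i,j)$. Every gate has one arc to $t_-$.

Use the words of Lemma 1(a). The source arc enters $(1,1)$ and carries $u$, arcs into $t_\pm$ carry $z_\pm$, and all others carry $x$. The network is acyclic, so the two notions of plan agree. A set of deletions is a solution exactly when it leaves $t_+$ reachable and $t_-$ unreachable. Put $K=3RM$.

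Suppose the provers have a perfect strategy $(\sigma_1,\sigma_2)$. For each $r$, delete the entrances of all corridors except the one given by the strategy. This takes at most $RM$ deletions. Every gate still reachable has the form $(i,r',\sigma_i(q_i(r')),j)$. Deleting the exits of these $2RM$ gates gives a solution of cost at most $K$.

Conversely, consider a solution of cost $gK$. A surviving path to $t_+$ crosses one corridor $(r,b^r)$ for each $r$, and the verifier accepts $b^r$ on $r$. Define
$$T_i(q)=\{b^r_i: q_i(r)=q\},\qquad h(r)=|T_1(q_1(r))|+|T_2(q_2(r))|.$$
In the original network, the path has an arc into every gate $(i,r',d,j)$ with $d\in T_i(q_i(r'))$. For each such gate, that arc or the exit of the gate has been deleted. Hence $gK\ge M\sum_r h(r)$, so the mean of $h$ is at most $3g$.

Now use the standard decoding in which prover $i$ answers $q$ with a uniformly random element of $T_i(q)$. On $r$ the provers answer $b^r$ with probability at least $4/h(r)^2$. By convexity, the value of the game is at least $4/(9g^2)$. For a non-member this gives
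$$g\ge\tfrac23\,2^{\kappa t/(2\ell)},\qquad \ell\le\mathrm{poly}(n_0).$$

The circuits of the network consist of $O(t)$ copies of the verifier, together with increments and comparisons of linear size. Thus $n\le t\log t\cdot\mathrm{poly}(n_0)$. Taking $t$ to be a sufficiently large polynomial in $n_0$ yields $g>2^{n^{1-\varepsilon}}$. ∎

### Specifications that are not contractible

Let $B\in\{L,\bar L\}$ be non-contractible, with words $u,x,m,y,z$ from Lemma 1(b). From an instance $(\Phi,K)$ of Proposition 2 we build a network with one target. Unless stated otherwise, each arc below stands for **four parallel arcs, two carrying $x$ and two carrying $y$**.

**Switches.** There is a *control switch* for each variable $X_i$, and a *literal switch* $(i,\beta,j)$ for each variable $X_i$, value $\beta\in\{0,1\}$ and clause $j$. Number the switches $1,\dots,H$ and create vertices $\mathsf a_0,\dots,\mathsf a_H$ and $\mathsf b_0,\dots,\mathsf b_H$. Switch $h$ has six private vertices $\alpha^\beta,\gamma^\beta,\delta^\beta$ and, for each β, the following arcs:

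$$\begin{aligned}
\text{inward route }\beta:&\quad \mathsf a_h\to\alpha^\beta\to\gamma^\beta\to\mathsf a_{h-1},\\
\text{outward route }\beta:&\quad \mathsf b_{h-1}\to\gamma^{1-\beta}\to\delta^\beta\to\mathsf b_h,\\
\text{lane }\beta:&\quad \delta^\beta\to\alpha^\beta.
\end{aligned}$$

The two routes β are vertex-disjoint. Together they occupy both γ-vertices and *block* lane β, leaving lane $1-\beta$ free. The *turn* is a single arc $\mathsf a_0\to\mathsf b_0$ carrying $m$.

**Variables and clauses.** Create vertices $\mathsf v_0,\dots,\mathsf v_V=\mathsf c_0,\dots,\mathsf c_J$ and an arc $\mathsf b_H\to\mathsf v_0$.

Add connecting arcs so that *rail* $(i,\beta)$ leads from $\mathsf v_{i-1}$ through lane β of the control switch of $X_i$, then through lane 0 of the switches $(i,1-\beta,1),\dots,(i,1-\beta,J)$, to $\mathsf v_i$.

For each literal "$X_i=\beta$" of clause $j$, connect $\mathsf c_{j-1}$ through lane 1 of switch $(i,\beta,j)$ to $\mathsf c_j$. Each lane serves at most one rail or clause.

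**Exit.** A vertex $\mathsf o$ receives arcs from $\mathsf c_J$ and from every $\mathsf a_h$. A single arc carrying $z$ leads from $\mathsf o$ to the target.

**Traps.** For $1\le i\le K$, modify the control switch of $X_i$, say switch $h$. Subdivide $\alpha^0\to\gamma^0$ by a vertex $\mathsf p$, and $\mathsf b_{h-1}\to\gamma^0$ by a vertex $\mathsf r$. Then:

- make $e_i^0:\alpha^0\to\mathsf p$ a *single* arc carrying $x$;
- make $e_i^1:\mathsf r\to\gamma^0$ a *single* arc carrying $y$;
- add two parallel arcs $\mathsf p\to\mathsf r$ carrying $m$.

Thus $e_i^\beta$ lies on one of the routes β. *Trap $i$* is the path
$$\delta^0\to\alpha^0\to\mathsf p\to\mathsf r\to\gamma^0\to\mathsf a_{h-1}\to\mathsf o.$$

**Grid.** Create vertices $(i,j)$ for $0\le i,j\le K$, with row arcs $(i,j)\to(i,j+1)$ for $j<K$ and column arcs $(i,j)\to(i+1\bmod(K+1),\,j)$. Row 0 continues from $(0,K)$ to $\mathsf a_H$. Row $i\ge1$ continues from $(i,K)$ to the start of trap $i$. Each of these arcs consists of two parallel arcs carrying $x$. The source arc enters $(0,0)$ and carries $u$.

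The grid will force a repair to spend its entire budget on the traps, which protects every other arc. Out-degrees are bounded and successors are computable in polynomial time, so Lemma 2 applies.

**Lemma 3.**

*(a) Every model of Φ yields a simple run with word in $B$ that avoids $e_i^{X_i}$ for all $i\le K$.*

*(b) If a simple run uses the turn and no arc $\mathsf p\to\mathsf r$, then Φ has a model such that the run uses $e_i^{1-X_i}$ for all $i\le K$.*

*Proof.* (a) In the control switch of $X_i$, choose the routes $1-X_i$. In switch $(i,\beta,j)$, choose the routes 0 if $\beta=X_i$ and the routes 1 otherwise. Follow row 0, the chosen inward routes, the turn, the chosen outward routes, the rails $(i,X_i)$, the lane of one true literal in each clause, and the exit. All lanes used are free, so the run is simple. Choosing $x$-arcs before the turn and $y$-arcs after it gives a word in $ux^*my^*z$.

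(b) For this run, the vertices $\mathsf p$ and $\mathsf r$ merely subdivide arcs, so we ignore them. We show by induction on $h$ that the run has a segment from $\mathsf a_h$ to $\mathsf b_h$ made of the turn and of two equally numbered routes in each of the switches $1,\dots,h$. For $h=0$ the segment is the turn.

For $h\ge1$, the predecessor of $\mathsf a_{h-1}$ is some $\gamma^\beta$ of switch $h$. By simplicity, the successor of $\mathsf b_{h-1}$ is $\gamma^{1-\beta}$. Simplicity then forces four more vertices, in this order:

1. The predecessor of $\gamma^\beta$ cannot be $\mathsf b_{h-1}$, so it is $\alpha^\beta$.
2. The successor of $\gamma^{1-\beta}$ cannot be $\mathsf a_{h-1}$, so it is $\delta^\beta$.
3. The predecessor of $\alpha^\beta$ cannot be $\delta^\beta$, so it is $\mathsf a_h$.
4. The successor of $\delta^\beta$ cannot be $\alpha^\beta$, so it is $\mathsf b_h$.

This completes the induction. On reaching $\mathsf b_H$, the run has visited all $\mathsf b$-vertices and all γ-vertices. Whenever it later enters a lane, it must therefore cross it and continue along the same rail or clause. So it follows one rail per variable and one lane per clause.

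Set $X_i=\beta$ if it follows rail $(i,\beta)$. Lane β of the control switch is then free, so the routes $1-\beta$ were used there. If the run crosses clause $j$ through lane 1 of $(i,\beta,j)$, then lane 0 of that switch is blocked. Hence rail $(i,1-\beta)$ was not followed, and $X_i=\beta$ satisfies the clause. ∎

**Theorem 4.** *Let plans be loop-free.*

1. *If ψ is not contractible, the three existential problems are NEXP-hard, even with $K=0$.*
2. *If ¬ψ is not contractible, the three universal problems are coNEXP-hard, even with $K=0$.*
3. *If ¬ψ is not contractible, $\mathrm{CSEP}^\psi_\forall(C_{act})$ is NEXP$^{\mathrm{NP}}$-hard.*

*Proof.* A run using no $m$-arc has its word in $u\{x,y\}^*z$, hence outside $B$. One such run follows row 0, $\mathsf a_H$ and $\mathsf o$. For $K=0$ there are no traps, so by Lemma 3 a simple run with word in $B$ exists exactly when Φ is satisfiable. Taking $B=L$ proves (1), and taking $B=\bar L$ proves (2).

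For (3), take $B=\bar L$ and budget $K$. Suppose that $\xi\in\{0,1\}^K$ extends to no model, and delete the arcs $e_i^{\xi_i}$. The run through $\mathsf a_H$ and $\mathsf o$ survives. In each trap, $\mathsf p$ has lost its only incoming arc or $\mathsf r$ its only outgoing arc, so no run uses $\mathsf p\to\mathsf r$. By Lemma 3(b), a surviving simple run through the turn would give a model extending ξ. Hence all surviving simple runs avoid the $m$-arcs and have words in $L$.

Conversely, let a set $Z$ of at most $K$ arcs be a solution. Some run survives, so the target arc is not in $Z$. There are $K+1$ columns, so some column $j$ has lost none of its column arcs. The surviving run crosses every column. Following it to its first vertex in column $j$, and then going round that column, we reach any $(i,j)$ by a simple path avoiding $Z$.

For $1\le i\le K$, let $S_i$ contain all parallel copies of the arcs along row $i$ from $(i,j)$ onwards and along trap $i$. Extending the path above through $S_i$ gives a simple run with word in $ux^*my^*z\subseteq\bar L$. Hence $Z$ meets every $S_i$.

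These $K$ sets are disjoint, so $Z$ consists of exactly one arc from each. Every arc of $S_i$ other than $e_i^0$ and $e_i^1$ has a parallel twin with the same word, and deleting it alone leaves the offending run available. Therefore $Z=\{e_i^{\xi_i}:1\le i\le K\}$ for some ξ. By Lemma 3(a), ξ extends to no model. ∎

### Contractible specifications

We turn to the upper bounds. Let $\mathcal D$ be the deterministic automaton for $L$ whose state after a nonempty word $w$ consists of the residual $\{v:wv\in L\}$ and the last letter of $w$, called its *type*.

Write $pw$ for the state reached from $p$ by reading $w$. Write $q\le p$ if the residual of $q$ is contained in that of $p$. Reading a word preserves ≤, and ≤ is antisymmetric on states of one type. A *component* is a strongly connected component of $\mathcal D$.

**Lemma 4.** *Let $L$ be contractible. Suppose that $p$ lies on a cycle, and that $q$ is reachable from $p$ and has the same type. If $|w|\ge N$ and $qw$ is in the component of $q$, then $qw\le pw$. If $p$ is also in that component, then $qw=pw$.*

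*Proof.* For any such pair $p,q$ of type $c$ and any idempotent $c$-word $f$,
$$qf\le pf.\tag{$*$}$$
Indeed, take an idempotent $e$ with $pe=p$ and a nonempty $m$ with $pm=q$. Both are $c$-words, so contractibility gives $qf=pemf\le pef=pf$.

Choose $v$ with $qwv=q$, and let $y$ be an idempotent power of $wv$. By $(*)$, $q=qy\le py$.

Write $w=w_1e'w_2$ with $e'$ idempotent, and put $p'=pw_1e'$ and $q'=pyw_1e'$. Both states are fixed by $e'$. Also $q'$ is reachable from $p'$, because $y$ begins with $w_1e'$. Applying $(*)$ to $p',q',e'$ gives $q'\le p'$. Hence $qw_1e'\le q'\le p'$, and reading $w_2$ gives $qw\le pw$.

If $p$ and $q$ share a component, apply $(*)$ to the pair $q,py$ to get $py=pyy\le qy=q$. Thus $py=q$, so $pw$ lies in the same component. The first claim, with $p$ and $q$ exchanged, gives $pw\le qw$. ∎

**Lemma 5.** *Fix a contractible $L$. Consider a graph on the states of $P$ whose arcs, targets and positive integer arc weights are computable in polynomial time. In polynomial space one can decide whether some simple path from $I$ to a target has its trace in $L$, and compute the least weight of such a path.*

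*Proof.* Call these paths *valid*. Annotate each vertex of a valid path with the state of $\mathcal D$ after reading its label. The vertices annotated in one component form an interval.

In each interval with at least $N+2$ vertices, the *gap* is the subpath obtained by dropping the last $N$ vertices. For the $i$-th such interval, let $p_i$ and $r_i$ be its first and last annotations, and let $w_i$ be the labels of its last $N$ vertices. The *summary* lists the vertices not interior to a gap, the positions of the gaps, and the states $p_i,r_i$. It has constantly many entries.

*The algorithm.* Enumerate all candidates of this form that pass the following checks:

- The vertices are distinct, start at $I$ and end at a target.
- Consecutive vertices are joined by arcs, except across gaps.
- Each $p_i$ shares a component with $r_i$.
- The listed labels lead $\mathcal D$ from its initial state to $p_1$, from each $r_i$ to $p_{i+1}$, and from the last $r_i$ to acceptance. If there are no gaps, the trace is in $L$.

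A *filler* for gap $i$ is a walk between its endpoints with two properties. Its trace $v$, without the first letter, satisfies $p_ivw_i=r_i$. Its inner vertices avoid the summary and the fillers already chosen.

For $i=1,2,\dots$, choose the lexicographically first cheapest filler. If all fillers exist, record the total weight. Return the least recorded weight.

*Soundness.* Suppose that a cheapest filler visits a vertex twice. The two automaton states have the same type and lie in the component of $p_i$. After the second visit, at least $N$ letters are read up to $r_i$. By the equality in Lemma 4, removing the cycle gives a cheaper filler, which is impossible. So every recorded weight belongs to a valid path.

*Completeness.* Take the summary of an optimal valid path π. We replace its gaps by the chosen fillers, one at a time, preserving optimality and the equations $p_jvw_j=r_j$. Suppose that gaps $1,\dots,i-1$ have been replaced. Gap $i$ of π is itself a filler, so the chosen filler $W$ exists and is no heavier.

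Suppose that $W$ meets the interior of a later gap, and let $s$ be the first vertex of $W$ where this happens. Follow π to the start of $W$, then $W$ to $s$, then π from $s$. This path is simple and strictly lighter than π.

Its automaton state $p$ at $s$ lies on a cycle in the component of $p_i$. The state $q$ of π at $s$ is therefore reachable from $p$, and it has the same type. From $q$, the path π reads at least $N$ letters inside one component. By Lemma 4 the new path is valid, contradicting optimality. Hence $W$ avoids the later gaps and can replace gap $i$.

*Space.* A cheapest filler is a shortest path in the product of the graph with $\mathcal D$. Distances in this product are computable in polynomial space by Savitch's theorem, given membership tests for the earlier fillers. The chosen filler can thus be generated vertex by vertex, which provides its own membership test. These procedures are nested to constant depth. ∎

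**Theorem 5.** *All upper bounds in Theorems 1 and 2 hold, apart from the bounded case of $\mathrm{CSEP}^\psi_\forall(C_{act})$, which is Theorem 6.*

*Proof.* **Existential problems.** Guessing the edits and a loop-free plan gives membership in NEXP.

Now let ψ be contractible. For $C_{init}$, apply Lemma 5 to every admissible initial state. For $C_{goal}$, an optimal solution adds at most one goal state and removes none, so try all possibilities. For $C_{act}$, give weight 1 to enabled transitions and weight $1+2^{|F|}$ to plausible disabled ones. A lightest valid path then minimises the number of transitions to enable.

**Universal problems.** Call a plan *bad* if its trace is in $\bar L$. Existence of a bad loop-free plan is in NEXP. By Lemma 5 it is in PSPACE if ¬ψ is contractible. Existence of a bad unrestricted plan is always in PSPACE, by reachability in the product with $\mathcal D$.

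For $C_{init}$, we look for an admissible initial state with a plan and no bad plan. This takes polynomial space if ¬ψ is contractible. In general, a negative answer is certified by one bad plan for each solvable admissible initial state. This certificate has exponential size, so the problem is in coNEXP.

For $C_{goal}$, call a state *spoiled* if a loop-free path from $I$ reaches it with trace in $\bar L$. Call it *clean* if it is reachable and not spoiled. Let $d$ be the number of spoiled goal states. The answer is positive exactly when one of the following holds:

- $d\le K$ and some goal state is clean;
- $d<K$ and some state satisfying $\phi_{goal}$ is clean.

This takes polynomial space if ¬ψ is contractible. Enlarging the set of spoiled states can only turn the answer from positive to negative. So a list of spoiled states with their paths certifies a negative answer, and the problem is in coNEXP.

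For $C_{act}$, guess the at most $|A|2^{|F|}$ edits and write down the state graph. Check that it has a plan and no bad plan. For loop-free plans one NP query of exponential length suffices, as GLM observe. For unrestricted plans the product construction takes deterministic exponential time. If ¬ψ is contractible, so does the algorithm of Lemma 5 on the explicit graph. ∎

### Bounded specifications

Even for a bounded formula, an optimal repair may enable exponentially many transitions. The next proof shows that all but polynomially many edits can be found by a shortest-path computation.

**Theorem 6.** *If ψ is bounded, $\mathrm{CSEP}^\psi_\forall(C_{act})$ is in PSPACE, for both loop-free and unrestricted plans.*

*Proof.* Let $k$ be as in Definition 2. Take a cheapest solution, which disables a set $D$ and enables a set $E$. Every plan of it uses every transition of $E$, since otherwise we could drop that transition and still have a solution.

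Let π be a shortest plan of the solution. It is loop-free, and only its last state is a goal. Starting from $P$, enable $E$ and disable all transitions outside π that leave its first $k$ states, or any of its states if it has fewer. Every resulting plan equals π or shares its first $k$ states, so this too is a solution. Hence $|D|\le k|A|$.

Solutions with $|D|\le k|A|$ and $|E|<k$ can be enumerated and checked in polynomial space, because ¬ψ is contractible.

Suppose then that $|E|\ge k$, and let $e_1,\dots,e_k$ be the first members of $E$ along π. Let $g$ be the state at which $e_k$ starts, and τ the part of π from $g$ onwards. Let $P_0$ be $P$ with $D$ disabled and $e_1,\dots,e_{k-1}$ enabled, and let $R$ be its set of reachable states. We claim that:

1. $R$ contains $g$ and no goal state.
2. τ is a simple path from $g$ to a goal, all its other states lie outside $R$, and it uses only enabled or plausible transitions outside $D$.
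3. Every plan of $P_0$ for the goal $\{g\}$ has at least $k$ states and a trace in $L$.

A goal state in $R$, or a later state of τ in $R$, would give a plan avoiding $e_k$. This proves (1) and (2). A plan as in (3), followed by τ, is a plan of the solution. It must therefore use $e_1,\dots,e_{k-1}$, and none of these lies on τ. So its first part has at least $k$ states, and boundedness gives (3).

Conversely, let $D,e_1,\dots,e_{k-1},g,\tau$ satisfy (1)–(3), with the $e_i$ plausible. Enable the missing transitions of τ in $P_0$. A plan then exists. Every plan must leave $R$, and can do so only by the first transition of τ. It therefore begins as in (3) and satisfies ψ.

It remains to enumerate $D,e_1,\dots,e_{k-1},g$, which have polynomial size. Condition (1) is a reachability question. Condition (3) says that no plan has its trace in the bounded language of words that are in $\bar L$ or shorter than $k$. We test it with Lemma 5 or the product construction. Finally, minimising the number of missing transitions on τ is a shortest-path problem with weights 0 and 1. All these steps take polynomial space. ∎

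Theorems 1 and 2 are now proved.

### Recognising the classes

**Theorem 7.** *Given ψ, deciding whether it is bounded is PSPACE-complete, and so is deciding whether it is contractible.*

*Proof.* Let the *profile* of a word be the set of subformulae of ψ true at its first position, with a special profile for the empty word. The profile of $cw$ is computable in polynomial time from the letter $c$ and the profile of $w$. Write $v\cdot s$ for the profile obtained by prefixing $v$ to a word of profile $s$.

The formula is unbounded exactly when there are profiles $s_+,s_-$ of words, and nonempty words $u,x$, with
$$x\cdot s_\pm=s_\pm,\qquad \psi\in u\cdot s_+,\qquad\psi\notin u\cdot s_-.$$
It is not contractible exactly when there are a profile $s$ of a word, a letter $c$ and $c$-words $u,x,m,y$ such that, for $r=xm\cdot s$ and $r'=x\cdot s$,
$$y\cdot s=s,\quad x\cdot r=r,\quad x\cdot r'=r',\quad\psi\in u\cdot r,\quad\psi\notin u\cdot r'.$$

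For sufficiency, replace $x$ and $y$ by long idempotent powers. For necessity, take the words of Lemma 1. Replace $x$ and $y$ by powers that act idempotently on profiles, and take the profiles of $xz_\pm$ and $yz$, respectively.

Both conditions can be tested by guessing constantly many profiles and then guessing the words letter by letter, from right to left. This takes nondeterministic polynomial space.

For hardness, we reduce from LTLf unsatisfiability (De Giacomo and Vardi 2013). Given χ and a fresh atom $p$, let $\psi=\Diamond(p\wedge\Diamond\chi)$. If χ is unsatisfiable, ψ is bounded and contractible. Otherwise let $z$ be a model of χ in which $p$ never holds. Let $u=e=f$ be an idempotent power of the letter $\emptyset$, and let $m=\{p\}\emptyset$. These words violate Definition 3, so ψ is neither contractible nor bounded. ∎

## 7 Discussion

Table 2 applies Theorem 1 to common patterns, including trajectory constraints familiar from PDDL3.

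| Requirement | ∃, any edits | ∀, initial state or goal | ∀, preconditions |
|---|---|---|---|
| $\bigcirc p$ | PSPACE | PSPACE | PSPACE |
| $p$ at the end | PSPACE | PSPACE | NEXP |
| $\Diamond p$ | NEXP | PSPACE | NEXP |
| $\Box\neg p$ | PSPACE | coNEXP | NEXP$^{\mathrm{NP}}$ |
| $p$ during at most one interval | PSPACE | coNEXP | NEXP$^{\mathrm{NP}}$ |
| $\Box(p\to\Diamond q)$ | NEXP | coNEXP | NEXP$^{\mathrm{NP}}$ |

*Table 2: Completeness results for loop-free plans.*

Each contractible language here is bounded, depends only on the last letter, or is closed under nonempty subsequences. Each violation of contractibility comes from removing one occurrence of $p$ or $q$ between two stretches of the letter $\emptyset$. The last row has the shape of GLM's requirement that the truck return to the depot.

The proofs also settle two variants of $\mathrm{CSEP}^\psi_\forall(C_{act})$.

**Unary budgets.** There are then only exponentially many edit sets, each of polynomial size. For loop-free plans, the argument for $C_{init}$ and Theorem 4(2) show that the problem is in PSPACE if ¬ψ is contractible, and coNEXP-complete otherwise.

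**No budget.** A solution exists exactly when some simple path of enabled or plausible transitions starts at $I$, has its trace in $L$, and has its last state as its only goal state. In one direction take a shortest plan of the solution. In the other, enable the path and disable everything else. By Lemma 5 and the network of Theorem 4(1), existence is in PSPACE if ψ is contractible, and NEXP-complete otherwise. This holds for both notions of plan.

The upper bounds allow arbitrary plausibility constraints, and the lower bounds with $K=0$ need none. Theorems 3 and 4(3), and hardness without a budget, use the constraint that preconditions may only be strengthened. We do not claim that the same frontier holds for a fixed ψ when every transition may be enabled.

## 8 Future work

Three questions remain. The first is the classification of $\mathrm{CSEP}^\psi_\exists(C_{act})$ for unrestricted plans. Such a plan can use a newly enabled transition several times while paying once, so minimising the number of uses need not minimise the cost. The second is the classification of universal precondition scenarios without plausibility constraints. The third is whether approximation is NEXP$^{\mathrm{NP}}$-hard in the last case of Table 1, where we have proved only NEXP-hardness.
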